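\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{{\bf R}}
\newcommand{\E}{{\bf E}}
\newcommand{\cL}{{\cal L}}
\newcommand{\hy}{\hat{y}}
\newcommand{\fatV}{\mathrm{fatV}}
\newcommand{\VCdim}{\mathrm{VCdim}}
\newcommand{\qed}{\hfill$\Box$\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{\bf Prediction, Linear Independence,\\ and a Scale-sensitive Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Bartlett and Long's theorem that a
class $F$ of $[0,1]$-valued functions can be predicted from $m-1$ random
examples with expected absolute error at most $\fatV_F(\gamma)/m+\gamma$.
Earlier proofs rest on the one-inclusion graph algorithm, whose analysis
bounds the density of every subgraph and then applies Hall's theorem or a
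flow argument. We need neither step. We attach a vector to each edge of the
graph, show by a short induction that these vectors are linearly independent,
and orient the edges by discarding half of each vector.
\end{abstract}

\section{Introduction and definitions}

A learner sees the values of an unknown function from a known class $F$ at
$m-1$ random points, and must estimate its value at one more. Bartlett and
Long \cite{BL98} stated a bound on the expected absolute error in terms of
$\fatV$, a scale-sensitive dimension due to Alon, Ben-David, Cesa-Bianchi and
Haussler \cite{ABCH}. Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy
\cite{ACSZ} found a gap in the argument, and proved the bound
$(\fatV_F(\gamma)+\gamma)/m+\gamma$. Bartlett and Long's correction
\cite{BL23} establishes $\fatV_F(\gamma)/m+\gamma$.

In this note, we give a simpler proof of the corrected bound, with the same
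constants and in the same generality. The proof includes the binary
prediction bound that the earlier papers import, and it assumes no result
from learning theory or combinatorics.

We use the following definitions. Fix a set $X$. A {\em prediction strategy}
$A$ takes a finite sequence of examples from $X\times[0,1]$ and a test point
from $X$, and returns a number in $[0,1]$. For $F\subseteq[0,1]^X$, let
\[
\cL(F,m)=\inf_A\,\sup_{D,f}\;\E_{x_1,\ldots,x_m\sim D^m}
\Big[\big|A\big((x_1,f(x_1)),\ldots,(x_{m-1},f(x_{m-1})),x_m\big)-f(x_m)\big|\Big],
\]
where $D$ is a probability distribution on $X$ and $f\in F$.\footnote{As in
\cite{BL98}, measurability with respect to the sample is taken for granted;
it is automatic when $X$ is countable.}

For $\gamma>0$, the dimension $\fatV_F(\gamma)$ is the supremum of the sizes
of the finite sets $S\subseteq X$ for which some $r\in[0,1]$ has the
following property: for every $S'\subseteq S$, some $f\in F$ is at least
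$r+\gamma$ on $S'$ and at most $r-\gamma$ on $S\setminus S'$.

Now let $T$ be a finite set and $V\subseteq\{0,1\}^T$. For $S\subseteq T$,
write $v|_S$ for the restriction of $v$ to $S$, and $V|_S=\{v|_S:v\in V\}$.
We write $\VCdim(V)\le d$ if $V|_S=\{0,1\}^S$ implies $|S|\le d$. An
{\em edge in direction $x$} is a pair of members of $V$ that differ only at
$x$. These edges form the {\em one-inclusion graph} of $V$.

\section{The earlier proofs}

The proofs in \cite{ACSZ,BL23} reduce the problem to binary prediction. The
difficulty then lies in a theorem of Haussler, Littlestone and Warmuth
\cite{HLW}: if $\VCdim(V)\le d$, each edge can be charged to one of its
endpoints so that no vertex is charged more than $d$ times. The proofs of
this theorem that we know have two stages.

The first stage shows that every $U\subseteq V$ spans at most $d|U|$ edges.
In \cite{HLW}, this is done by deleting a coordinate, showing that the
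patterns with two extensions form a class of dimension at most $d-1$, and
accounting for the edges of $U$ using this class and the restriction of $U$.
Haussler \cite{H95} uses shifting instead. Pabbaraju \cite{P26}, whose
argument also covers more than two labels, counts dimensions in a basis of
monomials supplied by a lemma of Hanneke, Meng, Moran and Shaeiri
\cite{HMMS}. The second stage converts these counts into an assignment of
edges to vertices, using Hall's theorem, network flows or augmenting paths
(see \cite{HLW,H95}).

Our proof counts no edges and uses no matching argument. Its induction keeps
$d$ fixed and passes to a single class, the restriction. The assignment is
then made one edge at a time, and no choice is ever revised.

Several ingredients are borrowed. The one-inclusion graph and the averaging
over held-out points are from \cite{HLW}. Discarding the examples near a
threshold is from \cite{BL98}, and adding up binary predictions over
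thresholds is from \cite{BL23}; we only replace the grid used there by an
integral, and a conditional probability calculation by a count on a fixed
sample. The induction in Lemma~\ref{l:vanish} is a relative of Frankl and
Pach's linear-algebraic proof of Sauer's lemma \cite{FP} (see also
\cite{Li}). Up to signs, our edge vectors are the rows of a rigidity matrix,
and they express the linear constraints used by Hambardzumyan, Hatami and
Qian \cite{HHQ} to study bootstrap percolation, following Morrison and Noel
\cite{MN}. Obtaining distinct representatives from linear independence is
classical \cite{E}. What appears to be new is that a bound on the
VC-dimension makes the edge vectors independent, and that this fact can
replace both stages.

\section{A proof by linear independence}

This section proves Theorem 1 of \cite{BL23}.

\begin{theorem}[\cite{BL23}]
\label{t:main}
Let $F\subseteq[0,1]^X$, let $\gamma>0$, and let $m\ge1$ be an integer. Then
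\[
\cL(F,m)\le\frac{\fatV_F(\gamma)}{m}+\gamma .
\]
\end{theorem}

The idea is to give each vertex its own copy of $\R^d$, and to make the edges
charged to that vertex correspond to independent vectors in that copy. Say
that vectors $a_x\in\R^d$, $x\in T$, are {\em in general position} if any $d$
or fewer of them are linearly independent. The Vandermonde vectors
$a_x=(1,t_x,\ldots,t_x^{d-1})$, with distinct reals $t_x$, are an example.

\begin{lemma}
\label{l:vanish}
Let $T$ be finite, let $V\subseteq\{0,1\}^T$ have $\VCdim(V)\le d$, and let
$a_x\in\R^d$, $x\in T$, be in general position. For each $x\in T$, let
$g_x:\{0,1\}^T\to\R$ vanish outside $V$ and not depend on coordinate $x$. If
\begin{equation}
\label{e:balance}
\sum_{x\in T}g_x(v)\,a_x=0\qquad\mbox{for all }v\in\{0,1\}^T,
\end{equation}
then every $g_x$ is identically zero.
\end{lemma}
{\bf Proof}: We use induction on $|T|$, the case $T=\emptyset$ being vacuous.
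Fix $z\in T$, and take differences in coordinate $z$: for
$u\in\{0,1\}^{T\setminus\{z\}}$, let
\[
h_x(u)=g_x(u,1)-g_x(u,0).
\]
Since $h_z=0$, \eqref{e:balance} gives $\sum_{x\ne z}h_x(u)\,a_x=0$. For
$x\neq z$, the function $h_x$ does not depend on coordinate $x$, and it
vanishes outside $V|_{T\setminus\{z\}}$, which has VC-dimension at most $d$.
By induction, every $h_x$ is zero.

Since $z$ was arbitrary, every $g_x$ is constant. If one of these constants
were nonzero, then $V$ would be all of $\{0,1\}^T$, so $|T|\le d$. The $a_x$
would then be independent, contradicting \eqref{e:balance}. \qed

We apply this to obtain the binary prediction rule of \cite{HLW}.

\begin{lemma}
\label{l:rule}
Let $T$ be finite, and let $V\subseteq\{0,1\}^T$ have $\VCdim(V)\le d$. There
is a rule $B$, assigning a bit $B(x,u)$ to each $x\in T$ and
$u\in\{0,1\}^{T\setminus\{x\}}$, such that for every $v\in V$,
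\[
\big|\{x\in T: B(x,v|_{T\setminus\{x\}})\ne v(x)\}\big|\le d .
\]
\end{lemma}
{\bf Proof}: Choose $a_x\in\R^d$, $x\in T$, in general position. Let
$e(v,x)\in(\R^d)^V$ have $a_x$ in block $v$ and zero in the other blocks. To
each edge $\{v,w\}$, in direction $x$, attach the vector
\[
e(v,x)+e(w,x).
\]
These vectors are linearly independent. Indeed, given a linear combination
equal to zero, let $g_x(v)$ be the coefficient of the edge at $v$ in
direction $x$, or $0$ if there is no such edge. Then $g_x$ vanishes outside
$V$ and does not depend on coordinate $x$, and block $v$ of the combination
is $\sum_x g_x(v)\,a_x$. By Lemma~\ref{l:vanish}, all the coefficients are
zero.

Now visit the edges in any order. The vector $e(v,x)+e(w,x)$ of the current
edge lies outside the span of the vectors now attached to the other edges, so
one of its two summands, say $e(v,x)$, does too. Replace the vector by this
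summand, and charge the edge to $v$. The vectors remain independent. At the
end, the edges charged to a vertex $v$ carry independent vectors supported on
block $v$, so there are at most $d$ of them.

If exactly one member of $V$ extends $u$, let $B(x,u)$ be its value at $x$.
If two do, they form an edge; let $B(x,u)$ be the value at $x$ of the
endpoint to which that edge was not charged. If none does, let $B(x,u)=0$.
Then $B$ errs on $v\in V$ only in the directions of the edges charged to $v$.
\qed

It remains to use this rule to guess, for each threshold $r$, whether the
unknown value exceeds $r$.

\medskip
\noindent{\bf Proof} (of Theorem~\ref{t:main}): We may assume that
$d=\fatV_F(\gamma)$ is finite. For each finite $T\subseteq X$ and each
$V\subseteq\{0,1\}^T$ with $\VCdim(V)\le d$, fix a rule as in
Lemma~\ref{l:rule}. For $r\in[0,1]$, let
\[
V_{T,r}=\big\{v\in\{0,1\}^T:\mbox{some }f\in F\mbox{ has }
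f>r+\gamma\mbox{ on }v^{-1}(1)\mbox{ and }f<r-\gamma\mbox{ on }v^{-1}(0)\big\}.
\]
By the definition of $\fatV$, we have $\VCdim(V_{T,r})\le d$. Let $B_{T,r}$
be the rule fixed for $V_{T,r}$.

The strategy is as follows. If the test point $x$ occurs among the examples,
it returns the label of the first occurrence. Otherwise, for each
$r\in[0,1]$, it discards the examples with labels in $[r-\gamma,r+\gamma]$,
and relabels the others $1$ or $0$ according to whether their labels are
above or below $r$. Let $T$ consist of the remaining points together with
$x$, let $u$ be the new labelling of $T\setminus\{x\}$, and let
$b_r=B_{T,r}(x,u)$. The prediction is
\[
\hy=\int_0^1 b_r\,dr .
\]
(The integral exists because $T$, $u$ and $V_{T,r}$, and hence $b_r$, are
determined by the membership of $r$ in finitely many open sets. Inputs that
give one point two different labels never arise, and can be treated
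arbitrarily.)

Let $y$ be the true label of $x$, and let $W$ be the set of $r\in[0,1]$ for
which $|y-r|>\gamma$ and $b_r\ne{\bf 1}_{y>r}$. We have
\[
\hy-y=\int_y^1 b_r\,dr-\int_0^y(1-b_r)\,dr .
\]
Both integrals lie between $0$ and $\gamma+\lambda(W)$, where $\lambda$ is
Lebesgue measure, so
\begin{equation}
\label{e:error}
|\hy-y|\le\gamma+\lambda(W).
\end{equation}
When $x$ occurs among the examples, \eqref{e:error} holds with $W=\emptyset$.

Fix $f\in F$ and $x_1,\ldots,x_m\in X$. Let $\hy_i$ and $W_i$ be the
prediction and the set obtained when $x_i$ is the test point and the other
$m-1$ points, labelled by $f$, are the examples. We claim that each $r$
belongs to at most $d$ of the sets $W_i$. To check this, let
\[
T=\{x_j:|f(x_j)-r|>\gamma\},\qquad v(x)={\bf 1}_{f(x)>r}\quad(x\in T),
\]
so that $v\in V_{T,r}$. If $r\in W_i$, then $x_i$ lies in $T$ and occurs only
once in the sequence. The strategy therefore uses this same set $T$ at
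threshold $r$, and $B_{T,r}(x_i,v|_{T\setminus\{x_i\}})\ne v(x_i)$. By
Lemma~\ref{l:rule}, there are at most $d$ such $i$.

Integrating over $r$ gives $\sum_i\lambda(W_i)\le d$, so \eqref{e:error}
implies
\[
\sum_{i=1}^m|\hy_i-f(x_i)|\le m\gamma+d .
\]
When $x_1,\ldots,x_m$ are drawn independently from $D$, the $m$ terms on the
left have the same expectation. Hence $\E\,|\hy_m-f(x_m)|\le d/m+\gamma$.
\qed

\end{document}
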